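\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Cross-situational learning times for large lexicons\\ with monotone forgetting curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forgetting slows down cross-situational word learning. Holehouse and Blythe estimated the delay for a learner whose associations decay exponentially, who always infers the target meaning, and who discards a rival meaning once it trails by a threshold $\Gamma$. Here we bound the learning time in this model for every non-increasing forgetting curve. For a large lexicon of $W$ uniform or Zipf-distributed words, each with $W^{o(1)}$ rival meanings and the same maximal rival frequency, learning is completed when the expected number of presentations that leave the rarest word's strongest rival at or beyond the threshold reaches $\ln W$. This rule holds up to an arbitrarily small change in the exposure rate whenever learning is much slower than for an ideal learner, uniformly in the curve, the decay rate and the threshold. It extends to mutual exclusivity for Zipf-distributed words whose meanings are inferred ever more rarely as their rank grows. For exponential forgetting we also find an exact equation for the elimination rate at all parameter values. As the decay rate $\kappa$ tends to infinity, the time to learn one word grows as $\kappa^{\lfloor\Gamma\rfloor}$, which corrects the earlier prediction $\kappa^{\Gamma-1}$.
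\end{abstract}

\section{Introduction}

A child who hears a new word can usually think of several things that it might mean. One way to decide between them is to compare the situations in which the word is used, and to discard meanings that fail to recur \citep{Siskind1996}. A learner with perfect memory can acquire an adult vocabulary in this way from a realistic amount of speech \citep{Blythe2010}, and can do so faster still by assuming that different words have different meanings \citep{Reisenauer2013}.

\citet{HB2018} asked how much of this efficiency survives forgetting. In their model, word-meaning associations decay exponentially, and a meaning is discarded when it trails the target by a threshold. They expressed the learning time through the smallest eigenvalue of a master equation, which they computed numerically and approximated for fast decay or a high threshold. These estimates were supported by simulation, without error bounds. Two questions were left open. One is to find the eigenvalue for general parameters. The other is to determine the learning time for other forgetting curves, which matters because, as those authors point out, the empirical case for exponential decay is weak.

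Mathematically, discarding a meaning is a first-passage problem for shot noise. For a fixed response curve and input process, limit laws at high thresholds were obtained by \citet{Hsing1989} and \citet{Doney1991}, and in a Markov setting by \citet{Borovkov2008}. \citet{Janson1984} gave bounds for scanning processes, which correspond to a rectangular curve. For exponential decay, \citet{Tsurui1976} used integral equations, \citet{Vidybida2020} found the moment-generating function when two unit jumps suffice to cross, and \citet{Wang2026} found the exact mean for renewal input with exponentially distributed jumps. The lexicon problem asks for something different. The input rate of a rare word changes with the lexicon size $W$, the relevant survival probabilities are as small as $1/W$, and a power-law memory may never reach a stationary state.

Our aim is to obtain bounds that hold under all these conditions. We show that, when crossings are rare, the survival probability of a meaning is fixed by an expected number of crossings, up to an arbitrarily small change in the input rate. The constants involved do not depend on the (non-increasing) forgetting curve, the decay rate or the threshold. Under the assumptions on word and meaning frequencies given in Section~\ref{sec:lex}, this reduces the lexicon learning time to a calculation with one-time distributions. For exponential decay we go further, and identify the eigenvalue through the largest root of an explicit finite sum of integrals.

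We define the model in Section~\ref{sec:mod} and treat a single meaning in Section~\ref{sec:one}. Section~\ref{sec:lex} gives the learning times for large lexicons, and Section~\ref{sec:human} gives explicit bounds for $60{,}000$ words. Section~\ref{sec:disc} considers the implications and limits of the results. The main proofs are in the appendices.

\section{Modeling cross-situational learning with a general memory}
\label{sec:mod}

\subsection{Model definition}

We use the model of \citet{HB2018} with a general law of decay. Words $w=1,\dots,W$ are presented by independent Poisson processes with rates $\phi_w$. These are either uniform, $\phi_w=1/W$, or Zipf distributed, $\phi_w=1/(Zw)$ with $Z=\sum_{w\le W}1/w$. At each presentation of $w$ the learner infers a set of meanings, drawn independently from a distribution that depends only on $w$. The set always contains the target $\hat m_w$, and contains the non-target meaning $m$ with probability $a_{wm}<1$. Meanings within one set may be correlated.

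A \emph{forgetting curve} is any non-increasing function $h:[0,\infty)\to[0,1]$ with $h(0)=1$ that is positive somewhere on $(0,\infty)$. An inference of age $u$ contributes $h(\kappa u)$ to the association strength $A_{wm}$, where $\kappa>0$ is the decay rate. The original model has $h(u)=\e^{-u}$. Meaning $m$ is permanently eliminated as soon as $A_{w\hat m_w}-A_{wm}\ge\Gamma$, and a word is learnt when only its target remains. We take $\Gamma>1$ throughout, since memory plays no role otherwise.

The difference $A_{w\hat m_w}-A_{wm}$ at time $t$ equals
\begin{equation}
X_t=\sum_{t_i\le t}h\big(\kappa(t-t_i)\big),
\end{equation}
where the $t_i$ are the presentations of $w$ at which $m$ was not inferred. They form a Poisson process of rate $\rho=\phi_w(1-a_{wm})$. When discussing a single meaning, we count only these presentations.

\subsection{Lexicon learning time}

Let $L(t)$ be the probability that every word has been learnt by time $t$. For fixed $0<\epsilon<1$, the learning time is $t^\star=\inf\{t:L(t)\ge1-\epsilon\}$. We study it through two functions,
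\begin{equation}
S(\rho,t)=\Prob(X_u<\Gamma\text{ for all }u\le t),\qquad
\Lambda(\rho,t)=\rho\int_0^t\Prob(X_u\ge\Gamma-1)\dd u .
\end{equation}
The first is the probability that a meaning survives. The second is the expected number of presentations just after which $X\ge\Gamma$, if the process is allowed to run on after elimination. It is much the easier to calculate, since $X_u$ has a compound Poisson distribution.

The ages of the presentations before time $u$ form a Poisson process on $[0,u]$, so $\Prob(X_u\ge\Gamma-1)$ is positive and non-decreasing for $u>0$. We can therefore define a time $t_W(\rho)$ by
\begin{equation}
\label{tW}
\Lambda\big(\rho,t_W(\rho)\big)=\ln W .
\end{equation}
Dividing all presentation times by $c\ge1$ multiplies the rate by $c$ and makes every memory younger. Hence
\begin{equation}
\label{scale}
S(c\rho,t)\le S(\rho,ct),\qquad \Lambda(c\rho,t)\ge\Lambda(\rho,ct)\ge c\,\Lambda(\rho,t).
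\end{equation}

\section{Elimination of a single meaning}
\label{sec:one}

\subsection{General forgetting curves}

If crossings occurred independently, we would have $S=\e^{-\Lambda}$. In fact they come in clumps, and a long memory correlates them over long times. Our first result shows that when crossings are rare, a slight increase in the input rate makes up for both effects.

\begin{theorem}
\label{thm:one}
For every forgetting curve, $S(\rho,t)\ge\e^{-\Lambda(\rho,t)}$. Moreover, for each $c>1$ there is a constant $K(c)$, depending on nothing else, such that
\begin{equation}
\label{upper}
S(c\rho,t)\le\e^{-\ell}\qquad\text{whenever}\qquad 1\le\ell\le\min\Big\{\Lambda(\rho,t),\ \frac{\rho t}{K(c)}\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:one}. The curve need not be continuous or integrable, and it need not decay to zero.

\subsection{Exponential forgetting}

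Now let $h(u)=\e^{-u}$ and $\theta=\rho/\kappa$. \citet{HB2018} write the late-time elimination rate as $r=\rho\lambda(k)$, where $k=1/\theta$ and $\lambda$ is their eigenvalue. For $\alpha>0$ and $x>0$, define
\begin{equation}
\label{Q}
Q_\alpha(x)=x^{\alpha-1}+\sum_{1\le j<x}\frac{(-\theta)^j}{j!}
\int_{\substack{u_1,\dots,u_j\ge1\\u_1+\dots+u_j<x}}
\frac{(x-u_1-\dots-u_j)^{\alpha-1}}{u_1\cdots u_j}\dd u_1\cdots\dd u_j .
\end{equation}
Let $f$ be the stationary density of $X$ in the absence of a threshold. This is the generalized Dickman density, and it is proportional to $Q_\theta$.

\begin{theorem}
\label{thm:exp}
Let $h(u)=\e^{-u}$.

(a) For all $\theta>0$ and $\Gamma>1$, the equation $Q_\alpha(\Gamma)=0$ has a largest positive root $\alpha_*$, and $\alpha_*<\theta$. For all $t\ge0$,
\begin{equation}
\label{exact}
\e^{-rt}\le S(\rho,t)\le C\e^{-rt},\qquad r=\kappa(\theta-\alpha_*),\qquad C=\frac{\theta\,\Gamma^{\alpha_*}}{\alpha_*}.
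\end{equation}
In particular, $\lambda(k)=1-k\alpha_*$.

(b) There is an absolute constant $\eta_0>0$ such that, if $\Gamma\ge2$, $\Gamma>\theta$ and $\eta:=\theta/(\Gamma-\theta)^2\le\eta_0$, then
\begin{equation}
\label{uniform}
\lambda(k)=(k\Gamma-1)f(\Gamma)\,[1+O(\eta)],
\end{equation}
with an absolute implied constant.
\end{theorem}

We prove this in Appendix~\ref{app:exp}. For $1<\Gamma\le2$, the equation for $\alpha_*$ reduces to
\begin{equation}
\label{series}
\sum_{i\ge0}\frac{(1-1/\Gamma)^{\alpha+i}}{\alpha+i}=\frac1\theta ,
\end{equation}
which involves the same Lerch series as the solution of \citet{Vidybida2020}.

Equation~\eqref{uniform} covers fast forgetting, high thresholds, and the limit $\Gamma\to\infty$ with $k\Gamma>1$ fixed. The approximation of \citet{HB2018} starts from $\lambda\approx\int_{\Gamma-1}^\Gamma f=k\Gamma f(\Gamma)$, so in the last of these limits it misses a factor $1-1/(k\Gamma)$. A clumping factor of the same kind was found by \citet{Borovkov2008} for processes with bounded drift. Since it can be arbitrarily small, the change of rate in Theorem~\ref{thm:one} cannot be replaced by a universal constant multiplying $\ell$.

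For fixed $\Gamma$ and fast forgetting, we show in Appendix~\ref{app:growth} that
\begin{equation}
\label{fast}
\lambda(k)\sim Vk^{-n}\qquad(k\to\infty),
\end{equation}
where, here and for other curves below,
\begin{equation}
\label{V}
n=\lfloor\Gamma\rfloor,\qquad V=\frac1{n!}\vol\Big\{u\in(0,\infty)^n:\ \sum_{i=1}^nh(u_i)\ge\Gamma-1\Big\}.
\end{equation}
For example, $\Gamma=2$ gives $\lambda\sim\pi^2/(12k^2)$. As $C\to1$ in this limit, the time to learn a word with one rival meaning grows as $\kappa^{\lfloor\Gamma\rfloor}$. The limiting form given by \citet{HB2018} grows as $\kappa^{\Gamma-1}$, which is too slow for every $\Gamma>1$.

\section{Learning times for large lexicons}
\label{sec:lex}

\subsection{Independent learning of words}

We now come to the main result, which is proved in Appendix~\ref{app:lex}.

\begin{theorem}
\label{thm:ind}
Let the words be uniform or Zipf distributed. Suppose that each has at most $M=W^{o(1)}$ non-target meanings, the most frequent of which is inferred with probability $a<1$, and put $\rho_W=(1-a)\phi_W$. For every $c>1$ there is a constant $K'(c)$ such that, for all $W\ge W_0$,
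\begin{equation}
\label{main}
t_W(c\rho_W)\ \le\ t^\star\ \le\ \max\Big\{t_W(\rho_W/c),\ K'(c)\frac{\ln W}{\rho_W}\Big\}.
\end{equation}
Neither $K'$ nor $W_0$ depends on $h$, $\kappa$ or $\Gamma$, all of which may vary with $W$.
\end{theorem}

To leading order, $\ln W/\rho_W$ is the time taken by the ideal learner, who discards a meaning at its first absence \citep{Blythe2010}. Thus, whenever our learner is more than $K'(c)$ times slower than this, Eq.~\eqref{tW} gives the learning time up to a factor $c$ in the exposure rate.

\subsection{Mutual exclusivity constraint}

Under mutual exclusivity, the candidates for each word are the $W$ distinct target meanings, labelled by the ranks of their words. When a word is learnt, its meaning is at once removed from the candidates of all other words \citep{Reisenauer2013}.

\begin{theorem}
\label{thm:me}
Let the words be Zipf distributed, and suppose that $a_{wm}\le a_m$ for $m\ne w$, where $a_m<1$ is a fixed sequence tending to zero. Under mutual exclusivity, the conclusions of Theorem~\ref{thm:ind} hold with $\rho_W=\phi_W$.
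\end{theorem}

This includes the inverse square-root meaning distribution used by \citet{HB2018}. They observed that the constraint makes the learning time insensitive to referential uncertainty. Theorem~\ref{thm:me} confirms this, in the sense that $a$ drops out of \eqref{main} for every forgetting curve.

\subsection{Growth with the size of the lexicon}

For a fixed learner, the two bounds give the following asymptotic formulas (see Appendix~\ref{app:growth}).

\begin{corollary}
\label{cor}
In the setting of Theorem~\ref{thm:ind} or~\ref{thm:me}, fix $a$, $\kappa$, $\Gamma$ and a curve with $h'(0)=-1$, and let $W\to\infty$.

(a) Suppose that $h$ is integrable, or that $\Gamma$ is not an integer and $h(u)=O(u^{-\beta})$ for some $\beta>n/(n+1)$. Then $0<V<\infty$ and
\begin{equation}
\label{burst}
t^\star\sim\frac{\kappa^n\ln W}{V\rho_W^{\,n+1}} .
\end{equation}

(b) Suppose that $h(u)\sim Hu^{-\beta}$ as $u\to\infty$, with $H>0$ and $0<\beta<1$, and that $j=\lceil\beta/(1-\beta)\rceil$ is less than $\Gamma$. Then
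\begin{equation}
\label{accum}
t^\star\sim\frac1\kappa\left[\frac{(1-\beta)(\Gamma-j)\kappa}{H\rho_W}\right]^{1/(1-\beta)} .
\end{equation}
\end{corollary}

For non-integer $\Gamma$, these cases cover all power laws. When $0<\beta<1$ they give $t^\star=W^{z+o(1)}$ with
\[
z=\min\Big\{\lfloor\Gamma\rfloor+1,\ \frac1{1-\beta}\Big\}.
\]
In case (a), a rare word waits for a burst of $n+1$ presentations. In case (b), faint old memories build up to the level $\Gamma-j$, after which a burst of $j$ presentations is enough.

\section{Human-scale lexicons}
\label{sec:human}

For exponential forgetting we also have explicit bounds at every lexicon size. Consider independent learning of Zipf-distributed words as in Theorem~\ref{thm:ind}, with any $M$, and evaluate $r$ and $C$ at $\rho=\rho_W$. Then
\begin{equation}
\label{finite}
1-\exp\Big(-\frac{W\e^{-rt-1}}{1+\rho_Wt}\Big)\ \le\ 1-L(t)\ \le\ MC\Big(1+\frac W{rt}\Big)\e^{-rt}.
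\end{equation}
The derivation is in Appendix~\ref{app:lex}.

Take scenario A of \citet{HB2018}, in which $W=60{,}000$ and the learner hears $21{,}600$ words a day, or $t=1.42\times10^8$ in 18 years. With a memory lifetime of 100 days, $\phi_W/\kappa\approx3.109$ and $\kappa t\approx65.74$. Let $\Gamma=2$ and $\epsilon=0.01$.

At $a=0.6$ we have $1/\theta\approx0.804$. The sum in \eqref{series} decreases from about $0.812$ at $\alpha=0.90$ to about $0.799$ at $\alpha=0.91$. Hence $rt>21.9$, $C<2.6$ and $1-L(t)<2.3\times10^{-6}M$. The lexicon is therefore learnt in time even with $4{,}000$ rival meanings per word, however they are correlated within a presentation.

At $a=0.75$ we have $1/\theta\approx1.287$, while the sum is about $1.296$ at $\alpha=0.64$. Hence $rt<9.1$ and $1-L(t)>0.04$. The lexicon is then not learnt in time, even with one rival per word.

\section{Discussion}
\label{sec:disc}

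We have shown that the time to learn a large lexicon with a fading memory can be bounded from both sides without solving a first-passage problem. This allows forgetting curves to be compared directly. \citet{HB2018} anticipated that a longer memory tail would help the learner. Corollary~\ref{cor} shows how heavy the tail must be to change the growth exponent: for a non-integer threshold, the transition is at $\beta=n/(n+1)$. With a heavier tail, the learning time depends on $\Gamma$ only through a prefactor, so the extreme sensitivity to the threshold seen in the exponential model disappears.

There are limits to these results. We have not optimized $K$ or $W_0$, so numerical statements at human scale are made only for exponential forgetting. When the learning time is a bounded multiple of the ideal one, the two sides of \eqref{main} need not be close. For integer $\Gamma$ and power laws with $1-1/\Gamma<\beta\le1$, Theorems~\ref{thm:ind} and~\ref{thm:me} apply, but we have not evaluated $t_W$. Finally, we have kept the assumptions of Poisson presentations and a target that is always inferred. Since bursts drive elimination, the clustering of words in real speech may have a large effect.

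\appendix

\section{Bounding survival probabilities: general forgetting curves}
\label{app:one}

\subsection{The lower bound}

The threshold can first be reached only at a presentation. We use two standard facts about Poisson processes \citep[Theorems 4.1 and 20.4]{Last2017}. The Mecke formula gives
\[
1-S(\rho,t)=\rho\int_0^t\Prob(X_v<\Gamma\text{ for all }v\le u,\ X_u\ge\Gamma-1)\dd u .
\]
The Harris inequality says that an increasing event and a decreasing event are negatively correlated. Survival is decreasing under the addition of presentations, and $\{X_u\ge\Gamma-1\}$ is increasing. Thus $-\partial_tS\le S\,\partial_t\Lambda$ almost everywhere, and $S\ge\e^{-\Lambda}$.

\subsection{Notation for the upper bound}

The proof of \eqref{upper} spends a small increase in rate to remove dependence, in the spirit of sprinkling arguments in percolation. Choose time units with $\rho=1$, and absorb $\kappa$ into $h$. Fix $0<\delta\le1/35$ and put $b=1+\delta$, with $\delta$ so small that $b^2(1+8\delta)\le c$. Let
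\[
p=\ell/t,\qquad N=\lceil(\ln p)^2\rceil .
\]
We must prove \eqref{upper} for all $p$ below a bound that depends only on $\delta$. All constants and smallness conditions in this appendix depend only on $\delta$. Note that $t\ge1/p$, and that $pN^2\to0$ as $p\to0$.

Let $E_1,E_2,\dots$ be the gaps between presentations, which are independent unit exponentials, and let $U_i=E_1+\dots+E_i$. Chernoff's bound gives $\Prob(U_i\notin[i/b,bi])\le2\e^{-gi}$ for some $g>0$. For small $p$ it follows that
\begin{equation}
\label{regular}
\Prob\big(U_i\notin[i/b,bi]\text{ for some }i\ge N\big)\le p^2 .
\end{equation}

An \emph{age vector} is a vector $u$ with $0<u_1\le\dots\le u_N$. A set $B$ of age vectors is \emph{decreasing} if, along with $u$, it contains every age vector that is coordinatewise at most $u$. Write $U=(U_1,\dots,U_N)$. For $j\ge N$, let $U^{(j)}$ be the age vector with coordinates $E_j+\dots+E_{j-i+1}$, $1\le i\le N$. It has the same law as $U$.

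\subsection{Controlling clumps}

\begin{lemma}
\label{lem}
For small $p$ and every decreasing Borel set $B\subset\{u_N\le bN\}$,
\[
\Prob\big(U^{(j)}\in b^2B\text{ for some }N\le j\le N^2\big)\ge N^2\Big[b^{-1}\min\{\Prob(U\in B),\,p/\delta\}-\delta p\Big].
\]
\end{lemma}

\begin{proof}
Suppose first that $\Prob(U\in B,\ U_1>N^{-3})\le\delta p$. The events
\[
\big\{U^{(j)}\in B,\ E_j\le N^{-3},\ E_i>N^{-3}\text{ for }j<i\le N^2\big\},\qquad N\le j\le N^2,
\]
are disjoint, and each has probability at least $\e^{-1/N}[\Prob(U\in B)-\delta p]$. The claim follows because $B\subset b^2B$ and $(1-1/N)\e^{-1/N}\ge1/b$.

Suppose instead that $\Prob(U\in B,\ U_1>N^{-3})>\delta p$. On this event, round each coordinate of $U$ down to the grid $\{N^{-3}b^i:i\ge0\}$. The result lies in $B$. Only $J=O(\ln N)$ grid points are available, and an age vector is determined by how often each one occurs, so there are at most $(N+1)^J$ possible results. Let $v$ be the most likely one, and put
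\[
\psi(x)=\Prob(U_i\le xv_i\text{ for all }i\le N).
\]
Then $\psi(b)\ge\delta p(N+1)^{-J}$, and $\psi(2N^4)\ge\Prob(U_N\le2N)\ge1/2$.

We claim that $y\mapsto\ln\psi(\e^y)$ is concave. The variables $\xi_i=\ln E_i$ have the log-concave density $\exp(\xi-\e^\xi)$, and the constraints $\sum_{l\le i}\e^{\xi_l-y}\le v_i$ define a convex set in $(\xi,y)$. The claim now follows from the theorem that marginals of log-concave functions are log-concave \citep{Prekopa1973}. This use of logarithmic coordinates is taken from \citet{Cordero2004}.

Interpolating between $b$ and $2N^4$, with $\gamma=\ln b/\ln(2N^4/b)$, gives
\[
\Prob(U\in b^2B)\ge\psi(b^2)\ge\psi(b)^{1-\gamma}\psi(2N^4)^\gamma\ge\tfrac12\delta(N+1)^{-J}p^{1-\gamma}.
\]
Here $\gamma\ln(1/p)$ is of order $\sqrt N/\ln N$, whereas $J\ln(N+1)=O(\ln^2N)$. For small $p$ the right-hand side exceeds $N^2p/\delta$, so the single index $j=N$ suffices.
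\end{proof}

\subsection{Controlling the remote past}

For an integer $m\ge N$, define the decreasing set
\[
B_m=\Big\{u:\ u_N\le bN,\quad\sum_{i\le N}h(u_i)+\sum_{N<i\le m}h(i/b)\ge\Gamma-1\Big\}.
\]
The variable $X_{m/b}$ has the law of $\sum_{U_i\le m/b}h(U_i)$. Outside the event in \eqref{regular}, this sum has at most $m$ terms, $U_N\le bN$, and $h(U_i)\le h(i/b)$ for $i>N$. Therefore
\begin{equation}
\label{Bm}
\Prob(U\in B_m)\ge\Prob(X_{m/b}\ge\Gamma-1)-p^2 .
\end{equation}

We next cut the gaps into \emph{cycles}. Let $\sigma$ be the first $j\ge N^2$ such that $E_j+\dots+E_{j-i+1}\le bi$ for every $1\le i\le j$. Cycle $0$ consists of the first $\sigma$ gaps. Cycles $1,2,\dots$ are obtained by applying the same rule to the gaps that remain. Since $\sigma$ is a stopping time, the cycles are independent and identically distributed. Every final segment of a cycle has mean gap at most $b$.

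The condition defining $\sigma$ says that the walk $U_j-bj$ is at its running minimum. If $\sigma>N^2+l$, the minimum over $[0,N^2+l]$ is attained only before $N^2$, so the last $i$ gaps sum to more than $bi$ for some $i>l$. Hence $\Prob(\sigma>N^2+l)\le\sum_{i>l}2\e^{-gi}$, and $\E\,\e^{g(\sigma-N^2)/2}$ is bounded by a constant $D$. By Markov's inequality, for small $p$ and all $I$,
\begin{equation}
\label{length}
\Prob\big(\text{cycles }0,\dots,I\text{ contain more than }b(I+1)N^2\text{ gaps}\big)\le\big(D\e^{-g\delta N^2/2}\big)^{I+1}\le\e^{-I}.
\end{equation}

Say that cycle $s\ge1$ \emph{succeeds} if its first $N^2$ gaps have the following two properties. First, they satisfy the event of Lemma~\ref{lem} with $B=B_{sN^2}$. Second, every run of $i\ge N$ consecutive gaps among them has sum at most $bi$. Different cycles succeed independently.

Suppose that cycle $s$ succeeds, and consider the presentation picked out by the first property. It has at least $sN^2$ predecessors. The ages of the latest $N$ form a vector in $b^2B_{sN^2}$. For $i>N$, the $i$th age is at most $bi$, by the second property and the bound on final segments of earlier cycles. After all times are divided by $b^2$, the predecessors therefore contribute at least $\Gamma-1$. So a success forces the process of rate $b^2$ to reach the threshold.

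\subsection{Completing the bound}

Put $\pi(u)=\min\{\Prob(X_u\ge\Gamma-1),\,p/\delta\}$, which is non-decreasing. By \eqref{regular}, the second property fails with probability at most $N^2p^2$. Together with Lemma~\ref{lem}, Eq.~\eqref{Bm} and $p\le\delta$, this shows that cycle $s$ succeeds with probability at least $N^2[b^{-1}\pi(sN^2/b)-3\delta p]$.

We have $\int_0^{bt}\pi\ge pt$. Indeed, if $\pi(t)<p/\delta$, then $\int_0^t\pi=\Lambda(1,t)\ge\ell=pt$. Otherwise $\int_t^{bt}\pi=pt$. The average of $\pi$ over $[0,T]$ is thus at least $p/b$ for every $T\ge bt$.

Take $I=\lceil(1+7\delta)t/N^2\rceil$, so that $IN^2/b\ge bt$. The success probabilities of cycles $1,\dots,I$ sum to at least
\[
\int_0^{IN^2/b}\pi(u)\dd u-3\delta pIN^2\ \ge\ pIN^2(b^{-2}-3\delta)\ \ge\ (1+7\delta)(1-5\delta)\ell\ \ge\ b\ell .
\]
Outside the event in \eqref{length}, these cycles end by time $b^2(I+1)N^2$. After division by $b^2$, this is at most $(1+8\delta)t$ for small $p$. Using \eqref{scale}, $\ell\ge1$ and $I\ge\ell/(pN^2)$, we find
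\[
S(c,t)\le S\big(b^2,(1+8\delta)t\big)\le\e^{-b\ell}+\e^{-I}\le\e^{-\ell}\big[\e^{-\delta}+\e^{1-1/(pN^2)}\big].
\]
The bracket is less than one for small $p$. This proves Theorem~\ref{thm:one}.

\section{Calculating elimination rates: exponential forgetting}
\label{app:exp}

\subsection{The eigenfunction}

Set $\kappa=1$. Let $e_\alpha(x)=x^{\alpha-1}/(\alpha-1)!$ and $q_\alpha=Q_\alpha/(\alpha-1)!$, where the factorial denotes Euler's gamma function and all functions vanish for $x\le0$. With $\omega(u)=u^{-1}\mathbf 1\{u\ge1\}$, Eq.~\eqref{Q} becomes the convolution
\[
q_\alpha=e_\alpha*\sum_{j\ge0}\frac{(-\theta)^j}{j!}\,\omega^{*j}.
\]
It follows that $q_\alpha(x)$ is jointly continuous for $\alpha,x>0$, and that
\begin{equation}
\label{semi}
q_{\alpha+\alpha'}=e_{\alpha'}*q_\alpha .
\end{equation}
Multiplication by $x$ obeys the product rule for convolutions. Since $xe_\alpha=\alpha\,e_1*e_\alpha$ and $x\omega=\mathbf 1\{x\ge1\}$, we obtain
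\begin{equation}
\label{delay}
xq_\alpha(x)=\alpha\int_0^xq_\alpha-\theta\int_0^{x-1}q_\alpha,\qquad
(xq_\alpha)'=\alpha q_\alpha(x)-\theta q_\alpha(x-1)\quad(x\neq1).
\end{equation}

The Laplace transform of $q_\theta$ is $s^{-\theta}\exp(-\theta\int_1^\infty\e^{-su}u^{-1}\dd u)$. Comparing logarithmic derivatives shows that this is a constant multiple of $\exp(-\theta\int_0^1(1-\e^{-su})u^{-1}\dd u)$, the transform of the stationary variable $X_\infty$. So $f$ is proportional to $q_\theta$, the $i$th cumulant of $X_\infty$ is $\theta/i$, and
\begin{equation}
\label{dickman}
xf(x)=\theta\int_{x-1}^xf .
\end{equation}
This identity rules out a first zero, so $f>0$ on $(0,\infty)$. By \eqref{semi}, the $q_\alpha$ are fractional integrals and derivatives of $f$, up to a constant. \citet{Loeffen2010} used fractional integrals of stationary laws for a related exit problem, and integer derivatives as eigenfunctions in the absence of a threshold.

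Define $\alpha_*=\inf\{\alpha>0:q_\alpha\ge0\text{ on }(0,\Gamma]\}$. By \eqref{semi}, $q_\alpha>0$ on $(0,\Gamma]$ for all $\alpha>\alpha_*$. We always have $q_\alpha=e_\alpha>0$ on $(0,1]$, so continuity and $q_\theta>0$ give $\alpha_*<\theta$. For $1<x<2$ we have $Q_\alpha(x)\to-\infty$ as $\alpha\to0$, so $\alpha_*>0$.

By continuity, $q_{\alpha_*}$ is non-negative on $(0,\Gamma]$ and has a first zero $x_0\in(1,\Gamma]$. There \eqref{delay} gives $x_0q_{\alpha_*}'(x_0)=-\theta q_{\alpha_*}(x_0-1)<0$, which forces $x_0=\Gamma$. Thus $\alpha_*$ is the largest root of $Q_\alpha(\Gamma)=0$.

\subsection{The survival probability}

Let $r=\theta-\alpha_*$, and let $g$ be the restriction of $q_{\alpha_*}$ to $(0,\Gamma)$, normalized to have mass one. It is continuous at $\Gamma$, and \eqref{delay} gives
\[
(x^{1-\alpha_*}g)'=-\theta x^{-\alpha_*}g(x-1)\mathbf 1\{x<\Gamma\}
\]
almost everywhere. Integrating from $x$ to $x\e^t$ shows that $g_t=\e^{-rt}g$ satisfies
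\[
g_t(x)=\e^{(1-\theta)t}g(x\e^t)+\theta\int_0^t\e^{(1-\theta)u}g_{t-u}(x\e^u-1)\mathbf 1\{x\e^u<\Gamma\}\dd u .
\]
The density of the surviving process started from $g$ satisfies the same equation, as one sees by conditioning on the age $u$ of the last jump. Gronwall's inequality in $L^1$ shows that the two agree. The survival probability from $g$ is therefore exactly $\e^{-rt}$.

Let $S_x(t)$ be the survival probability from $X_0=x$, which is non-increasing in $x$. Then $S_0(t)\ge\e^{-rt}$. Starting from $g$, with probability $\Gamma^{-\theta}$ there is no jump before time $\ln\Gamma$, and the process is then below $1$. Hence $\e^{-r(t+\ln\Gamma)}\ge\Gamma^{-\theta}S_1(t)$, that is, $S_1(t)\le\Gamma^{\alpha_*}\e^{-rt}$. Conditioning on the first jump gives
\[
S_0(t)=\e^{-\theta t}+\int_0^t\theta\e^{-\theta u}S_1(t-u)\dd u\le\e^{-\theta t}+C(\e^{-rt}-\e^{-\theta t})\le C\e^{-rt}.
\]
This proves part (a).

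\subsection{The uniform approximation}

Put $d=\Gamma-\theta$, and take $\eta$ small. Since $d+\eta d^2=\Gamma\ge2$, we may assume $d\ge8/5$. Differentiating \eqref{dickman} gives
\begin{equation}
\label{fprime}
-xf'(x)=f(x)+\theta[f(x-1)-f(x)].
\end{equation}

The density $f$ is non-increasing on $[\theta,\infty)$. For $\theta\le1$ this follows from \eqref{fprime}. For $\theta>1$, we use the fact that $X_\infty$ is self-decomposable, and that all such laws are unimodal \citep{Yamazato1978}. At a maximum $x$ of $f$, Eq.~\eqref{dickman} gives $x\le\theta$. Monotonicity implies $f(\theta+u)u^{i+1}\le(i+1)\E|X_\infty-\theta|^i$ for $u>0$. Taking $i=2$ and $i=4$, we get
\begin{equation}
\label{fbounds}
f(x)=O(\theta/d^3)\quad\text{and}\quad f(x)=O\big((\theta+\theta^2)/d^5\big)\qquad\text{for }x\ge\theta+d/8 .
\end{equation}

Next we show that
\begin{equation}
\label{deriv}
d^2|f'(x)|=O(\eta)\qquad\text{for }\Gamma-d/4\le x\le\Gamma .
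\end{equation}
In this range, $x-1\ge\theta+d/8$ and $x\ge\max\{\theta,3d/4\}$. If $\theta\le1$, then \eqref{deriv} follows from \eqref{fprime} and the first bound in \eqref{fbounds}. If $\theta>1$, then $d$ is large, and for $y\in\{x,x-\frac12\}$ Eq.~\eqref{dickman} gives
\[
(y-\theta)f(y)=\theta\int_{y-1}^y[f(z)-f(y)]\dd z\ge\frac\theta2\big[f(y-\tfrac12)-f(y)\big].
\]
The second bound in \eqref{fbounds} now yields $f(x-1)-f(x)=O(\theta/d^4)$, and \eqref{deriv} again follows from \eqref{fprime}.

Let $0<\nu<\min\{\frac12,\theta\}$. By \eqref{semi}, $e_1*q_{\theta-\nu}=e_{1-\nu}*q_\theta$. Hence $q_{\theta-\nu}(\Gamma)$ is a positive multiple of the derivative $\Phi(\nu)$ of $\int_0^x(x-z)^{-\nu}f(z)\dd z$ at $x=\Gamma$. Splitting the integral at $z=\Gamma-D$, with $D=d/4$, gives
\[
\Phi(\nu)=D^{-\nu}f(\Gamma)-\nu\,\E\big[(\Gamma-X_\infty)^{-1-\nu};X_\infty<\Gamma-D\big]+\int_0^D(u^{-\nu}-D^{-\nu})f'(\Gamma-u)\dd u .
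\]
The weight in the last integral has total mass $\nu D^{1-\nu}/(1-\nu)$. To estimate the expectation, note that $\zeta=(X_\infty-\theta)/d$ has mean zero and variance $\eta/2$, and that
\[
(1-\zeta)^{-1-\nu}\mathbf 1\{\zeta<3/4\}=1+(1+\nu)\zeta+O(\zeta^2)
\]
uniformly over real $\zeta$. With \eqref{deriv}, we obtain
\begin{equation}
\label{Phi}
d^{1+\nu}\Phi(\nu)=4^\nu\nu_0-\nu[1+O(\eta)],\qquad\text{where }\nu_0=d\,f(\Gamma).
\end{equation}

By \eqref{fbounds}, $\nu_0=O(\eta)$. By \eqref{dickman} and Chebyshev's inequality, $\nu_0\le\theta\,\Prob(X_\infty\ge\Gamma-1)=O(\theta\eta)$. For small $\eta$ we may therefore put $\nu=2\nu_0$ in \eqref{Phi}, and we find $\Phi(2\nu_0)<0$. Since $q_\alpha(\Gamma)\ge0$ for $\alpha\ge\alpha_*$, this implies $r<2\nu_0$. We may then put $\nu=r$, where $\Phi$ vanishes, to get $r=\nu_0[1+O(\eta)]$. Dividing by $\theta$ proves part (b).

\section{Calculating learning times: bounds for the whole lexicon}
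\label{app:lex}

Let $b=c^{1/3}$ and $K'(c)=cK(b)$, and write $t_-$ and $t_+$ for the two bounds in \eqref{main}. By \eqref{scale}, $\Lambda(b\rho_W,t_-)\le(\ln W)/b$ and $\Lambda(\rho_W/b^2,t_+)\ge b\ln W$. Theorem~\ref{thm:one}, with $\ell=b\ln W$ for the upper bound, gives
\begin{equation}
\label{pm}
S(\rho,t_-)\ge W^{-1/b}\quad(\rho\le b\rho_W),\qquad S(\rho,t_+)\le W^{-b}\quad(\rho\ge\rho_W/b).
\end{equation}
The rest of the proof of Theorems~\ref{thm:ind} and~\ref{thm:me} uses $h$, $\kappa$ and $\Gamma$ only through \eqref{pm}, which gives the stated uniformity. It suffices to show that $L(t_-)\to0$ and $L(t_+)\to1$.

\subsection{Independent word learning}

At least $(1-1/b)W$ words have $\phi_w\le b\phi_W$. Independently, each retains its most frequent rival at time $t_-$ with probability at least $W^{-1/b}$. The number that do so tends to infinity in probability, so $L(t_-)\to0$.

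Every word-meaning pair has $\rho\ge\rho_W$. A union bound gives $1-L(t_+)\le MW^{1-b}\to0$. This proves Theorem~\ref{thm:ind}.

\subsection{Mutual exclusivity}

The association $A_{w\hat m_w}$ is a copy of $X$ with rate $\phi_w$. By the preceding argument, with probability tending to one there are two words for which it stays below $\Gamma$ until time $t_-$. Neither word has then eliminated any meaning by the threshold rule. Each can lose the other's target only after the other is learnt, so neither is learnt. Hence $L(t_-)\to0$.

For the upper bound we count cycles of confusable words, an idea due to \citet{Reisenauer2013}. Draw an arrow $w\to m$ if the process $X$ of that pair has stayed below $\Gamma$ until time $t_+$. Choose a fixed $m_0$ such that $1-a_m\ge1/b$ for $m>m_0$. Since $\phi_w=(W/w)\phi_W$ and $\sup_ma_m<1$, for large $W$ every pair with $w\le m_0$ or $m>m_0$ has $\rho\ge\phi_W/b$. Each such arrow is present with probability at most $W^{-b}$.

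The first $m_0$ words are therefore all learnt, except with probability at most $m_0W^{1-b}$. Arrows leaving different words are independent, so the expected number of directed cycles among the other words is at most $\sum_{i\ge2}W^{(1-b)i}\to0$. Every unlearnt word has an arrow to another unlearnt word. If the first $m_0$ words are learnt and there is no cycle among the others, the whole lexicon is thus learnt. This proves Theorem~\ref{thm:me}.

\subsection{Explicit bounds at finite size}

In the setting of \eqref{finite}, the slowest rate for word $w$ is $\rho_w=\rho_WW/w$. By \eqref{scale} and \eqref{exact},
\[
S(\rho_w,t)\le C\e^{-rtW/w}\le C\e^{-rt}\e^{-rt(W-w)/W}.
\]
Summing over words and meanings gives the upper bound. By Poisson thinning, $S(\rho_w,t)\ge\e^{-(\rho_w-\rho_W)t}S(\rho_W,t)$. At least $W/(1+\rho_Wt)$ words have $(\rho_w-\rho_W)t\le1$, and each is independently unlearnt with probability at least $\e^{-rt-1}$. This gives the lower bound.

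\section{Calculating learning times: a fixed learner}
\label{app:growth}

Set $\kappa=1$ and $\theta=\rho$, where $\rho$ is a fixed multiple of $\rho_W$, so that $\theta=W^{-1+o(1)}$. We show that $t_W(\rho)$ obeys \eqref{burst} or \eqref{accum}, with $\rho$ in place of $\rho_W$. Both expressions are much larger than $\ln W/\rho$, so Corollary~\ref{cor} then follows on letting $c\downarrow1$ in \eqref{main}.

At time $t$, call a presentation \emph{recent} if its age is at most a fixed number $R$. Let $Y$ be the contribution to $X_t$ of the other presentations, which are independent of the recent ones. For any positive $\varepsilon\ge h(R)$, the Poisson exponential formula gives $\ln\E\,\e^{s(Y-\E Y)}\le\varepsilon^{-2}\e^{s\varepsilon}\Var Y$ for $s\ge0$. Optimizing Markov's inequality yields the Bennett-type bound
\begin{equation}
\label{bennett}
\Prob(Y\ge\E Y+x)\le\Big(\frac{\e\Var Y}{x\varepsilon}\Big)^{x/\varepsilon}\qquad(x>0).
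\end{equation}
Suppose that $\Var X_t=O(\theta^g)$ for some $g>0$. For fixed $x$, we can then make \eqref{bennett} smaller than any given power of $\theta$ by choosing $R$ large.

\subsection{Rapidly decaying memories}

Assume the hypotheses of part (a). Since $h$ is continuous at zero, $V>0$. If $\Gamma$ is not an integer, each coordinate in \eqref{V} has $h(u_i)\ge\Gamma-n>0$, so $V<\infty$. For the integer case, use $h'(0)=-1$ to choose $0<x_0<1$ such that
\begin{equation}
\label{lin}
1-h(u)\le y\le x_0\quad\Longrightarrow\quad u\le2y .
\end{equation}
If $\Gamma=n\ge2$ and one coordinate $u$ in \eqref{V} is large, all the others are then at most $2h(u)$. So $V<\infty$, because $h^{n-1}$ is integrable.

We claim that
\begin{equation}
\label{marg}
\Prob(X_t\ge\Gamma-1)\sim V\theta^n
\end{equation}
uniformly for $1/\theta\le t\le\theta^{-n-1}\ln^2\theta$, and uniformly for all $t\ge1/\theta$ if $h$ is integrable. In these ranges $\Var X_t\le\E X_t=\theta\int_0^th=O(\theta^g)$ for some $g>0$. Take $R$ large, and split the event according to the number of recent presentations.
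\begin{enumerate}
\item More than $n$ occur with probability $O(\theta^{n+1})$.
\item Exactly $n$ contribute $\theta^n[V_R+o(1)]$, where $V_R$ is \eqref{V} restricted to $[0,R]^n$. This is because $Y\ge0$ tends to zero in probability.
\item With fewer than $\Gamma-1$, $Y$ must exceed a positive constant. By \eqref{bennett}, this has probability $o(\theta^n)$.
\item The only remaining case is $\Gamma=n$ with exactly $n-1$ recent presentations. Each of their ages must satisfy $1-h(u)\le Y$. By \eqref{bennett} and \eqref{lin}, the contribution is at most
\[
o(\theta^n)+\E\big[(2\theta Y)^{n-1};Y\le x_0\big]\le o(\theta^n)+2^{n-1}\theta^n\int_R^\infty h .
\]
\end{enumerate}
Letting $\theta\to0$ and then $R\to\infty$ proves \eqref{marg}. Hence $\Lambda(\theta,t)\sim V\theta^{n+1}t$ for $t\gg1/\theta$ in the stated range, which gives \eqref{burst}.

For exponential forgetting, letting $t\to\infty$ in Theorem~\ref{thm:one} and using \eqref{marg} gives $r(\theta)\le[1+o(1)]V\theta^{n+1}$ and $r(c\theta)\ge[1-o(1)]V\theta^{n+1}$ for every $c>1$. This proves \eqref{fast}.

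\subsection{Slowly decaying memories}

Assume the hypotheses of part (b). For fixed $y>0$, put $t(y)=[(1-\beta)y/(H\theta)]^{1/(1-\beta)}$. At this time, $\E Y\to y$ for every fixed $R$. Choosing $\beta<\beta'<\min\{1,2\beta\}$, we also have
\[
\Var X_t=\theta\int_0^th^2=O(\theta t^{1-\beta'})=O(t^{\beta-\beta'}),
\]
which is at most a positive power of $\theta$.

Let $y<\Gamma-j$. The event $X_{t(y)}\ge\Gamma-1$ requires either $j$ or more recent presentations, or $Y\ge\Gamma-j$. By \eqref{bennett} with $R$ large, its probability is $O(\theta^j)$. Therefore
\[
\Lambda(\theta,t(y))=O\big(\theta^{\,j-\beta/(1-\beta)}\big)=O(1).
\]

Now let $y>y'>\Gamma-j$, and take $R$ so small that $(j-1)h(R)+y'>\Gamma-1$. At time $t(y')$ we have $Y\to y'$ in probability, so $\Prob(X_{t(y')}\ge\Gamma-1)$ is at least a constant times $\theta^{j-1}$. Integrating from $t(y')$ to $t(y)$ shows that $\Lambda(\theta,t(y))$ is at least a constant times $\theta^{\,j-1-\beta/(1-\beta)}$. This grows as a positive power of $W$, and so exceeds $\ln W$.

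Together these bounds give $t_W\sim t(\Gamma-j)$, which is \eqref{accum}.

\end{document}
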